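# The Worst-Case Communication Load of Event-Based Federated Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a factor $1+o(1)$ in the exponent, how many Q-tables event-based QAvg can upload before it falls silent. We consider exact local updates, a fixed Euclidean trigger, and any fixed parameters covered by the convergence theorem of Er & Muehlebach (2024). The initial table is within the communication threshold of every agent's optimal table. For $n$ agents and tables with $d$ entries, the worst case is $\Theta((\log d)^n)$ uploads when $n$ is fixed and $\Theta(n\sqrt d)$ uploads when $n$ is at least a fixed power of $d$. One binomial coefficient describes the whole transition. The lower bounds need no noise, delays, or adversarial scheduling. With a maximum-norm trigger, at most $7n$ uploads occur.

## 1. Introduction

In event-based QAvg (EBQAvg), an agent uploads its Q-table only after the table has moved by more than a threshold $\delta$. Er & Muehlebach (2024) prove that the error decays like $2^{-t}$ down to a floor, and they observe communication savings in experiments. Their error bound depends on neither the number $n$ of agents nor the number $d$ of table entries. It is natural to ask whether it can be completed by an equally good bound on communication.

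We show that it cannot. The local updates contract in the maximum norm, whereas the trigger tests the Euclidean norm. Because of this mismatch, a small change that one agent has held back can later make many others upload, and the effect can be nested. In the worst case, with $n$ at least a power of $d$, half of the agents upload in each of $\Omega(\sqrt d)$ consecutive rounds. On the same instance, $O(\log d)$ rounds of full communication would have silenced every trigger. We determine the size of this effect for every number of agents.

## 2. Related Work

QAvg is due to Jin et al. (2022). Er & Muehlebach (2024) combine it with the send-on-delta rule (Miskowicz, 2006). Related triggers appear in distributed Q-learning (Ornia & Mazo, 2022) and ADMM (Er et al., 2024). These event-based analyses bound the error and assess the savings experimentally. Salgia & Chi (2024) show that a class of sample-based federated Q-learning methods needs about $1/(1-\gamma)$ rounds to benefit from collaboration. That bound arises from sampling noise, which is absent here. We know of no earlier lower bound on the number of uploads of EBQAvg.

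Nowzari et al. (2019) point out the lack of guarantees comparing event-triggered and periodic communication. Meister et al. (2022) prove that, for many agents, event-triggering performs worse in a noisy consensus problem, although the ratio of the costs tends to one. Meister & Allgöwer (2023) trace that effect to the use of the maximum norm in the trigger. In our setting the gap is polynomial, and the maximum norm removes it.

The closest work on termination concerns asynchronous iterations (Bertsekas & Tsitsiklis, 1989; Savari & Bertsekas, 1996). Adversarial delays can make asynchronous algorithms send very many messages (see Tsitsiklis & Stamoulis, 1995). Our nested schedules are in the spirit of such examples, and one of them follows the binomial recursion familiar from checkpointing (Griewank, 1992). The difficulty here is that EBQAvg is synchronous and deterministic, so the environments themselves must generate the schedule.

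The simpler of our two upper bounds uses the mass-counting argument for PageRank pushes (Andersen et al., 2006). We also use three classical devices: Rankin's counting trick, the representation of signed weights by doubling states, and interpolation with Blaschke products.

## 3. Problem Formulation

There are $n$ environments with common finite spaces $\mathcal S$ and $\mathcal A$, a common reward $R$, a discount factor $\gamma\in(0,1)$, and individual transition kernels $\mathcal P_k$. A table has $d=|\mathcal S||\mathcal A|$ entries. The Bellman operator of environment $k$ is

$$\mathcal T_kQ(s,a)=R(s,a)+\gamma\sum_{s'}\mathcal P_k(s'\mid s,a)\max_{a'}Q(s',a'),$$

and $Q_*^k$ is its fixed point.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. Er & Muehlebach (2024) state their trigger with an unsubscripted norm, which they distinguish from $|\cdot|_\infty$. We take it to be Euclidean and treat the maximum norm as a variant.

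Throughout, we fix $\gamma$, a step-size $\alpha\in(0,1]$, and an integer number of local updates

$$E\ge\frac{\log 2}{\alpha(1-\gamma)},\tag{1}$$

as in their convergence theorem. Asymptotic notation and constants denoted by $C$ may depend on $(\alpha,\gamma,E)$.

## 4. Event-Based Federated Q-Learning Algorithm

Let $F_k=((1-\alpha)I+\alpha\mathcal T_k)^E$ denote $E$ local updates, and let $Q^k_{[t]}$ be the server's copy of the table of agent $k$.

**Algorithm 1** EBQAvg (Er & Muehlebach, 2024)

Given $\delta>0$ and $\bar Q_0$, set $Q^k_{[0]}=\bar Q_0$ for all $k$. In rounds $t=0,1,\dots$:

1. Each agent computes its residual $r_t^k=F_k(\bar Q_t)-Q^k_{[t]}$.
2. Agents in $U_t=\{k:|r_t^k|>\delta\}$ upload, so that $Q^k_{[t+1]}=F_k(\bar Q_t)$. For the others, $Q^k_{[t+1]}=Q^k_{[t]}$.
3. The server broadcasts $\bar Q_{t+1}=\frac1n\sum_kQ^k_{[t+1]}$.

After a round without uploads, nothing changes again. The *communication load* is $\sum_{t\ge0}|U_t|$.

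Let $M(n,d)$ be the largest load over instances with $n$ agents, at most $d$ table entries, and

$$|\bar Q_0-Q_*^k|_\infty\le\delta\quad\text{for all }k.\tag{2}$$

By scaling, $M(n,d)$ does not depend on $\delta$.

## 5. Communication Analysis

The load is governed by the two quantities

$$\Lambda=\frac{\log\sqrt d}{\log(n+1)},\qquad B=\binom{n+\Lambda}{n}=\prod_{j=1}^n\Big(1+\frac\Lambda j\Big).$$

Our first result is an upper bound, in which the initial error contributes only an additive logarithmic term.

**Theorem 5.1.** *Let (1) hold, and let $|\bar Q_0-Q_*^k|_\infty\le K\delta$ for all $k$, where $K\ge1$. The load of Algorithm 1 is at most*

$$n\lceil\log_2(2K)\rceil+\min\{6n\sqrt d,\ 17n^{5/2}B\}.$$

*If the trigger uses the maximum norm, the load is at most $n\lceil\log_2(2K)\rceil+6n$.*

*Proof.* See Appendix A. □

Our main result adds the matching lower bounds.

**Theorem 5.2.** *Fix any $(\alpha,\gamma,E)$ satisfying (1). As $d\to\infty$, uniformly in $n\ge1$,*

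$$M(n,d)=n\,B^{1+o(1)}.$$

*Moreover:*

1. *For fixed $n$, $M(n,d)=\Theta((\log d)^n)$.*
2. *For $n=\lceil(\log d)^a\rceil$ with fixed $a>1$, $M(n,d)=d^{(1-1/a)/2+o(1)}$.*
3. *For $n\ge d^c$ with fixed $c>0$, $M(n,d)=\Theta(n\sqrt d)$. There are instances in which at least half of the agents upload in each of the first $\Omega(\sqrt d)$ rounds.*

*The implied constants may depend on $n$ in part 1 and on $c$ in part 3. All lower bounds hold with a single action.*

*Proof.* See Appendix B. □

For comparison, suppose that (2) holds and that every agent uploads in the first $t$ rounds, ignoring the trigger. Each $F_k$ is a $\frac12$-contraction, so $|r^k_t|\le\frac32\delta\sqrt d\,2^{-t}$. Hence $n\lceil\log_2(2\sqrt d)\rceil$ unconditional uploads reach a state in which no trigger fires. In part 3, EBQAvg needs $\Omega(\sqrt d/\log d)$ times as many uploads to meet the same stopping condition.

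## 6. Hard Environments

Our environments consist of a core of states and a large block of states with equal values. Changes in the core are too small to fire a trigger. The block repeats one linear function of the core in $D$ entries, which multiplies its Euclidean size by $\sqrt D$. The function depends on the agent's kernel, so the core can call on a chosen agent to upload. That upload also releases the core changes which the agent had held back, and these call on the next agent.

Each level of nesting weakens the signal by a factor of order $n$. An amplification of $\sqrt d$ therefore pays for about $\Lambda$ levels. We use two schedules of depth $L$. In both, words are listed lexicographically, with each word before its extensions, and are assigned to rounds $0,1,2,\dots$ in that order.

**Staircase:** List the nonincreasing words over $\{1,\dots,n\}$ of lengths $1$ to $L$. In each round, the agent named by the last letter uploads. For $n=L=2$, the words are $1,11,2,21,22$, and the uploading agents are $1,1,2,1,2$. In general there are $\binom{n+L}{n}-1$ uploads. We use this schedule when there are few agents.

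**Odometer:** Let $n\ge2mL$. Form disjoint groups $(\ell,j)$, for $1\le\ell\le L$ and $1\le j\le m$, of $\lfloor n/(2mL)\rfloor$ agents each. The remaining agents, at least $n/2$ of them, are *listeners*. List all words over $\{1,\dots,m\}$ of lengths $1$ to $L$. In the round of $(j_1,\dots,j_\ell)$, group $(\ell,j_\ell)$ uploads. The listeners upload in all of these rounds and in one further round. This gives at least $nm^L/2$ uploads. We use this schedule when there are many agents.

## 7. Discussion and Future Work

The hypotheses of the convergence theorem for EBQAvg do not imply a load independent of the table size, even for one agent. In the regime of part 3, they do not guarantee savings above one half for any horizon shorter than a constant times $\sqrt d$.

Theorem 5.1 suggests a remedy. The convergence proof of Er & Muehlebach (2024) uses the trigger only to bound the communication error in the maximum norm. A maximum-norm trigger therefore keeps their error bound and removes $d$ from the load.

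Our instances are designed for the worst case and do not contradict the reported experiments. Their uploads occur when the error is already of order $\delta$, so an external stopping rule could cut them off. The theorems measure what the trigger achieves on its own. It remains open to determine $M(n,d)$ up to a constant factor in the intermediate regimes, and to treat sampled local updates.

## A. Proof of Theorem 5.1

We first bound the residuals by a scalar process. Put $q=1/(2n)$ and $t_0=\lceil\log_2(2K)\rceil$.

**Lemma A.1.** *Define $b^k_{t_0}=3\delta$ and*

$$b^k_{t+1}=b^k_t\,\mathbf 1\{k\notin U_t\}+q\sum_{j\in U_t}b^j_t.\tag{3}$$

*For either trigger, $|r_t^k|_\infty\le b_t^k$ for all $t\ge t_0$, and*

$$\sum_{t\ge t_0}\sum_{k\in U_t}b^k_t\le6n\delta.\tag{4}$$

*Proof.* By (1), each $F_k$ contracts the maximum norm by the factor $(1-\alpha(1-\gamma))^E\le\frac12$. The algorithm gives

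$$\bar Q_{t+1}-\bar Q_t=\frac1n\sum_{j\in U_t}r_t^j,\qquad r^k_{t+1}=r^k_t\,\mathbf 1\{k\notin U_t\}+F_k(\bar Q_{t+1})-F_k(\bar Q_t).\tag{5}$$

Thus $m_t=\max_k|r^k_t|_\infty$ satisfies $m_{t+1}\le\delta+m_t/2$. Since $F_k$ fixes $Q_*^k$, we have $m_0\le\frac32K\delta$, and so $m_{t_0}\le2^{-t_0}m_0+2\delta\le3\delta$. Induction with (5) proves the first claim.

In round $t$, the nonnegative sum $\sum_kb^k_t$ falls by $\frac12\sum_{k\in U_t}b^k_t$. It starts at $3n\delta$, which proves (4). □

For few agents, (4) is far from sharp. We will instead control a sum of $s$-th powers.

**Definition A.2.** Fix $s\in(0,1]$. Put $\theta=1/(n+1)$, $\tau=\theta^s$, and $\omega_j=(1-\tau)^{-j}$. For a nonnegative vector $b$, sorted so that $b_1\le\dots\le b_n$, let

$$z_b(v)=\frac v2+q\sum_{i=1}^n\min(b_i,v),\qquad\Phi(b)=\sum_{j=1}^n\omega_j\,z_b(b_j)^s.$$

A *move* chooses an index $m$ and a value $u\in[0,b_1]$, replaces $b_m$ by $u$, and then adds $q(b_m-u)$ to every coordinate.

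**Lemma A.3.** *A move decreases $\Phi$ by at least $z_b(b_m)^s-u^s$, which is nonnegative.*

*Proof.* Put $b_0=u$ and $z_j=z_b(b_j)$. Then $u=z_0\le z_1\le\dots\le z_n$. Let $h=q(b_m-u)$, and let $b'$ be the new vector. In sorted order, its entries are $b_j+h$ for $j\in\{0,\dots,n\}\setminus\{m\}$. For $v\ge u$, using $qn=\frac12$,

$$z_{b'}(v+h)=z_b(v)+h+qu-q\min(b_m,v)=z_b(v)+q(b_m-v)_+.$$

The terms of $\Phi$ with rank above $m$ are therefore unchanged.

For $j<m$, the summand $i=m$ in the definition of $z_b$ shows that $z_m-z_j\ge(\frac12+q)(b_m-b_j)$. Since $q/(\frac12+q)=\theta$, the new value at rank $j+1$ satisfies

$$z'_{j+1}\le(1-\theta)z_j+\theta z_m.$$

The function $y\mapsto((1-\theta)y^{1/s}+\theta)^s$ is convex on $[0,1]$, because it is the $\ell_{1/s}$ norm of an affine function of $y$. Its values at $0$ and $1$ are $\tau$ and $1$. By homogeneity,

$$(z'_{j+1})^s\le(1-\tau)z_j^s+\tau z_m^s.$$

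Finally, $(1-\tau)\omega_{j+1}=\omega_j$ and $\tau\omega_{j+1}=\omega_{j+1}-\omega_j$, so

$$\sum_{j=0}^{m-1}\omega_{j+1}(z'_{j+1})^s\le\sum_{j=0}^{m-1}\omega_jz_j^s+(\omega_m-1)z_m^s=\sum_{j=1}^m\omega_jz_j^s+u^s-z_m^s.\qquad\square$$

**Lemma A.4.** *For $\Lambda>0$, let $\Psi=\Lambda\log(1+n/\Lambda)+n\log(1+\Lambda/n)$. Then $B\le e^\Psi\le e\sqrt n\,B$.*

*Proof.* We have $\Psi=\int_0^n\log(1+\Lambda/y)\,dy$. On $(j-1,j]$, the integrand exceeds $\log(1+\Lambda/j)$ by an amount between $0$ and $\log(j/y)$. Hence

$$0\le\Psi-\log B\le\log(n!\,e^n/n^n)\le\log(e\sqrt n).\qquad\square$$

**Proof of Theorem 5.1.** At most $nt_0$ uploads occur before round $t_0$. Every later upload has $b^k_t>\delta/\sqrt d$, so (4) bounds their number by $6n\sqrt d$. With the maximum-norm trigger, $b_t^k>\delta$ and the bound is $6n$.

It remains to prove the bound involving $B$. If $\Lambda<1$, then $B\ge\prod_j(1+1/j)^\Lambda=\sqrt d$, and we are done. Otherwise, choose $s\in(0,1]$ so that $\tau=\Lambda/(\Lambda+n)$.

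An update (3) with $U_t\ne\emptyset$ is a sequence of moves, one for each $k\in U_t$. The first move uses $u=0$. Each later move takes for $u$ the common current value of the agents already treated. This value is the total added to every coordinate so far in the round. It is thus the smallest coordinate, and the move for agent $k$ adds exactly $qb_t^k$ to every coordinate, as (3) requires.

By Lemma A.3, the first move lowers $\Phi$ by at least $(\delta/(2\sqrt d))^s$, and the other moves do not raise it. At time $t_0$ we have $\Phi\le n(1-\tau)^{-n}(3\delta)^s$. The number of later rounds with an upload is therefore at most

$$n(6\sqrt d)^s(1-\tau)^{-n}\le6n\,\tau^{-\Lambda}(1-\tau)^{-n}=6ne^\Psi\le17n^{3/2}B.$$

Each round has at most $n$ uploads. □

## B. Proof of Theorem 5.2

We describe the core of an environment by a linear circuit. Lemmas B.3 to B.5 turn a circuit into an instance of EBQAvg, and Lemmas B.6 and B.7 supply circuits for the schedules of Section 6.

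A *schedule* is a sequence of sets $U_0,U_1,\dots\subseteq\{1,\dots,n\}$, of which finitely many are nonempty. A *signal* is a bounded sequence $G=(G_t)_{t\ge0}$. Given a schedule, define $(H_kG)_t=G_{t'}$, where $t'$ is the last round before $t$ with $k\in U_{t'}$. If there is no such round, put $(H_kG)_t=0$. For complex $|w|\le\frac34$, let

$$H=\frac1n\sum_kH_k,\qquad\Gamma_w=(I-wH)^{-1}=\sum_{i\ge0}(wH)^i.$$

In the supremum norm over time, $H_k$ has norm at most $1$ and $\Gamma_w$ has norm at most $4$. This also holds for vector-valued signals. Since $H$ looks strictly into the past, $(\Gamma_wG)_t$ is a polynomial in $w$.

**Definition B.1.** A *circuit of depth $L\ge1$* has a finite set $V$ of nodes with levels $\ell(v)\in\{1,\dots,L+1\}$. Exactly one node, the output $o$, has level $L+1$. There is also a source $0\notin V$ at level $0$. Agent $k$ has real weights $p_k(v,v')$, which vanish unless $\ell(v')<\ell(v)$ and satisfy $\sum_{v'}|p_k(v,v')|\le1$. The signals of the circuit are $x^w(0)\equiv1$ and

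$$g_k^w(v)=\sum_{v'}p_k(v,v')\,x^w(v'),\qquad x^w(v)=\Gamma_w\frac1n\sum_kH_kg^w_k(v).$$

The last equation is equivalent to

$$x^w(v)=\frac1n\sum_kH_k\big(wx^w(v)+g^w_k(v)\big).\tag{6}$$

This is the server's averaging step when a local update retains a fraction $w$ of the old value. The circuits are designed for $w=0$, but the step-size may not permit that value. We will recover it by extrapolation.

**Definition B.2.** Let $\mu>0$, $A\ge2$, and $W\ge1$. A circuit *drives* a schedule with parameters $(\mu,A,W)$ if the following hold for all $k$, all $t\ge0$, and all $|w|\le\frac34$:

- (a) $|g^0_k(o)_t-g^0_k(o)_{t-1}|=\mu\,\mathbf 1\{k\in U_t\}$, where $g^0_k(o)_{-1}=0$;
- (b) $|g^w_k(o)_t|\le A\mu$;
- (c) $\sum_{v\in V}|g^w_k(v)_t|^2\le W^2$.

For matrices, $\|\cdot\|$ denotes the largest absolute row sum. Put

$$\eta=1-\alpha+\frac{\alpha\gamma}2,\qquad\beta=\eta^E\in\big(0,\tfrac12\big],\qquad\kappa=\frac{\alpha\gamma\beta}8.$$

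**Lemma B.3.** *Let $X\mapsto G_kX+y_k$, for $k=1,\dots,n$, be affine maps on $\mathbb R^h$ with $\|G_k-\beta I\|\le2\kappa$. There are $n$ single-action environments with $2h+2$ states and a common reward, and a number $\nu>0$, such that the embedding $\iota(X)=(X,-X,\nu,-\nu)$ satisfies*

$$F_k(\iota(X))=\iota(G_kX+y_k),\qquad|Q_*^k-\iota(0)|_\infty\le2|y_k|_\infty.$$

*Proof.* Let $N_k=G_k/\beta-I$, so that $\|N_k\|\le\alpha\gamma/4$. Define $Y_k=\eta(I+N_k)^{1/E}$ by the binomial series. Then $Y_k^E=G_k$ and

$$\|Y_k-\eta I\|\le1-(1-\|N_k\|)^{1/E}\le\|N_k\|.$$

Hence $Y_k=(1-\alpha)I+\alpha\gamma\Pi_k$ for a matrix $\Pi_k$ with $\|\Pi_k\|\le\frac34$. In particular, $\|Y_k\|<1$ and $\|G_k\|\le\frac12$. The matrix $\sum_{i<E}Y_k^i=(I-G_k)(I-Y_k)^{-1}$ is invertible, so we can choose $\zeta_k$ with $\alpha\sum_{i<E}Y_k^i\zeta_k=y_k$. Take $\nu>4\max_k|\zeta_k|_\infty/\gamma$.

The states are $i^+$ and $i^-$ for $i\le h$, with reward zero, and two absorbing states with rewards $\pm(1-\gamma)\nu$. In environment $k$, state $i^\pm$ moves with probability $|\Pi_k(i,j)|$ to $j^\pm$ if $\Pi_k(i,j)\ge0$, and to $j^\mp$ otherwise. At least $\frac14$ of the probability remains. Split it between the positive and negative absorbing states so that their probabilities differ by $\pm\zeta_k(i)/(\gamma\nu)$.

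Then $\mathcal T_k\iota(X)=\iota(\gamma\Pi_kX+\zeta_k)$. One local update acts as $X\mapsto Y_kX+\alpha\zeta_k$, and $E$ updates give the required map. Finally, $Q_*^k=\iota((I-G_k)^{-1}y_k)$, since this is the unique fixed point of $F_k$. □

**Lemma B.4.** *Let $w_j=\beta-\kappa(j-1)/J$ for $j=1,\dots,J$. There are real numbers $c_j$ with $\sum_j|c_j|\le(e/\kappa)^J$ such that every polynomial $\phi$ satisfies*

$$\Big|\phi(0)-\sum_jc_j\phi(w_j)\Big|\le(2/3)^J\max_{|w|=3/4}|\phi(w)|.$$

*Proof.* Put $\varrho=\frac34$ and $P(w)=\prod_j\frac{\varrho(w-w_j)}{\varrho^2-w_jw}$. Then $|P|=1$ on $|w|=\varrho$. Since $0<w_j\le\frac12$, also $|P(0)|\le(2/3)^J$. The residue theorem gives

$$\frac{P(0)}{2\pi\mathrm i}\oint_{|w|=\varrho}\frac{\phi(w)}{wP(w)}\,dw=\phi(0)-\sum_jc_j\phi(w_j),\qquad c_j=-\frac{P(0)}{w_jP'(w_j)}.$$

This proves the error bound. From $|P'(w_j)|\ge\varrho^{-J}\prod_{i\ne j}|w_i-w_j|$ we obtain

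$$|c_j|\le\prod_{i\ne j}\frac{w_i}{|w_i-w_j|}\le\frac{(J/(2\kappa))^{J-1}}{(j-1)!\,(J-j)!}.$$

These bounds sum to $\kappa^{1-J}J^J/J!\le(e/\kappa)^J$. □

**Lemma B.5.** *Suppose that a circuit of depth $L$ drives a schedule with parameters $(\mu,A,W)$. There is a single-action instance satisfying (2), with at most*

$$C^LA^C\big(|V|+W^2/\mu^2\big)$$

*states, on which Algorithm 1 follows exactly this schedule.*

*Proof.* Let $J$ be the least integer with $8A(2/3)^J\le\frac14$, and take $w_j$ and $c_j$ from Lemma B.4. Set

$$\sigma=\frac{\delta}{32W\sqrt J},\qquad D=\left\lceil\Big(\frac{\delta\,(e/\kappa)^J}{\sigma\kappa^{L+1}\mu}\Big)^2\right\rceil,\qquad\chi=\frac{\delta}{\sqrt D\,\sigma\kappa^{L+1}\mu}.$$

Then $\chi\sum_j|c_j|\le1$.

*The instance.* Use core coordinates $(j,v)$, for $j\le J$ and $v\in V$, and block coordinates $i=1,\dots,D$. Define affine maps $\hat F_k$ by

$$\hat F_k(X)(j,v)=w_jX(j,v)+\sum_{v'\in V}\kappa^{\ell(v)-\ell(v')}p_k(v,v')X(j,v')+\sigma\kappa^{\ell(v)}p_k(v,0),$$

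$$\hat F_k(X)(i)=\beta X(i)+\chi\sum_jc_j\big[\hat F_k(X)(j,o)-\beta X(j,o)\big].$$

Their linear parts are within $2\kappa$ of $\beta I$, and their constant terms have maximum norm at most $\sigma$. Apply Lemma B.3 and start from $\bar Q_0=\iota(0)$. Condition (2) holds because $2\sigma\le\delta$. There are $2(J|V|+D)+2$ states. Since $J=O(\log A)$, this is within the stated bound.

*The forced run.* Suppose that the agents upload according to the schedule, ignoring the trigger. By (6) and induction on time, the server's core coordinates are

$$X_t(j,v)=\sigma\kappa^{\ell(v)}x^{w_j}(v)_t.$$

Put $\rho_k^w=(I-H_k)(wx^w+g^w_k)$. The residual of agent $k$ at coordinate $(j,v)$ is then $\sigma\kappa^{\ell(v)}\rho^{w_j}_k(v)_t$.

By (c), the vector $(x^w(v)_t)_{v\in V}$ has Euclidean norm at most $4W$. Hence $(\rho^w_k(v)_t)_{v\in V}$ has norm at most $2(3W+W)=8W$. The core residual therefore has norm at most $8\sigma W\sqrt J=\delta/4$.

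In the same way, (b) gives $|\rho_k^w(o)_t|\le8A\mu$. By (a), $|\rho_k^0(o)_t|=\mu\,\mathbf 1\{k\in U_t\}$. The relations $X(i)=\chi\sum_jc_jX(j,o)$ hold initially and are preserved by each $\hat F_k$ and by averaging. The block residual thus has norm

$$\frac\delta\mu\Big|\sum_jc_j\rho_k^{w_j}(o)_t\Big|.$$

By Lemma B.4, this is at least $3\delta/4$ if $k\in U_t$, and at most $\delta/4$ otherwise.

*The trigger.* The embedding $\iota$ multiplies Euclidean distances by $\sqrt2$. A scheduled agent therefore has $|r^k_t|\ge3\sqrt2\,\delta/4>\delta$. An unscheduled agent has $|r^k_t|\le\delta/2$. By induction on $t$, the actual run equals the forced run. □

Both constructions below use the following observation. Write $\mathbf 1_{>t'}$ for the signal that indicates $t>t'$. If $t''$ is the first round after $t'$ in which agent $k$ uploads, then

$$H_k\mathbf 1_{>t'}=\mathbf 1_{>t''}.\tag{7}$$

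The source signal is $\mathbf 1=\mathbf 1_{>-1}$, and we assign round $-1$ to the empty word. The *parent* of a word is obtained by deleting its last letter. Weights that are not mentioned are zero.

**Lemma B.6 (Staircase).** *There is a constant $C_1$ with the following property. If $L\ge1$, $N=\binom{n+L}n$, and $\sqrt d\ge(C_1n)^LN^{C_1}$, then $M(n,d)\ge N-1$.*

*Proof.* Take nodes $(\ell,k)$ at level $\ell$, for $1\le\ell\le L$ and $1\le k\le n$. Interpret each $(0,k)$ as the source. At node $(\ell,k)$, every agent $j\ge k$ puts weight $1$ on $(\ell-1,j)$. By induction,

$$x^w(\ell,k)=n^{-\ell}\sum_{k_1\ge\dots\ge k_\ell\ge k}\Gamma_wH_{k_\ell}\cdots\Gamma_wH_{k_1}\mathbf 1.\tag{8}$$

All words strictly between $(k_1,\dots,k_\ell)$ and its parent end in a letter smaller than $k_\ell$. By (7), $n^\ell x^0(\ell,k)_t$ therefore counts the words before round $t$ that have length $\ell$ and last letter at least $k$.

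Let $\mu=n^{-L}/(2L)$, and choose the output weights so that

$$g_1^w(o)=\mu\sum_{\ell=0}^{L-1}n^\ell x^w(\ell,1),\qquad g^w_{k+1}(o)=\mu n^L\big(x^w(L,k)-x^w(L,k+1)\big)\quad(1\le k<n).$$

Each agent's absolute weights sum to at most $1$.

A word of length less than $L$, including the empty word, is followed by its extension by the letter $1$. A word of length $L$ that ends in $k<n$ is followed by a word that ends in $k+1$, obtained by replacing the final run of $k$'s with one letter $k+1$. The only word of length $L$ that ends in $n$ is the last word. Together with the counting interpretation, this proves (a).

There are $N$ nonincreasing words of lengths $0$ to $L$, so (8) gives (b) with $A=4^LN$. A signal at level $\ell$ is bounded by $4^\ell$, which gives (c) with $W=4^L\sqrt{nL+1}$. Since $|V|=nL+1\le N^2$ and $L\le N$, Lemma B.5 proves the claim. □

For many agents, the factor $N^{C_1}$ is too expensive. The odometer avoids it through alternating signs.

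**Lemma B.7 (Odometer).** *There is a constant $C_2\ge2$ with the following property. Let $m,L\ge1$, $n\ge2mL$, and $\sqrt d\ge(C_2mL)^L$. Then there is a single-action instance satisfying (2), with at most $d$ states, in which at least $n/2$ agents upload in each of the first $m^L$ rounds.*

*Proof.* Let $f\in[\frac1{4mL},\frac1{2mL}]$ be the fraction of agents in one group, and let $\mu=f^L/2$. Write $H_{\ell,j}$ for the operator $H_k$ shared by the members of group $(\ell,j)$.

*The circuit.* Let $a_0$ be the source. There are two kinds of nodes below the output.

- For $1\le\ell\le L$, node $a_\ell$ has level $\ell$. At this node, each group $(\ell,j)$ puts weight $(-1)^j$ on $a_{\ell-1}$.
- For $1\le\ell\le i\le L$ and $1\le j\le m$, node $e(\ell,j,i)$ has level $i$. If $i=\ell$, group $(\ell,j)$ puts weight $1$ on $a_{\ell-1}$. If $i>\ell$, group $(i,m)$ puts weight $1$ on $e(\ell,j,i-1)$.

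At the output, the weights are as follows.

- Group $(\ell,1)$ puts weight $\mu f^{-(\ell-1)}$ on $a_{\ell-1}$.
- Group $(\ell,j+1)$, for $1\le j<m$, puts weight $\mu f^{-L}$ on $e(\ell,j,L)$.
- Listeners put weight $\mu f^{-\ell}$ on each $a_\ell$, for $0\le\ell\le L$.

Since $f\le\frac12$, each agent's absolute weights at a node sum to at most $1$.

*Condition (a).* The round of a word is the first round after its parent's in which its group uploads. By (7), $x^0(a_\ell)$ changes by $\pm f^\ell$ immediately after each word of length $\ell$, and at no other time. Likewise, $x^0(e(\ell,j,L))$ changes, by $f^L$, exactly after the words $(u,j,m,\dots,m)$ of length $L$ in which $u$ has length $\ell-1$.

For such a prefix $u$, the successor of $u$ is $(u,1)$. For $j<m$, the successor of $(u,j,m,\dots,m)$ is $(u,j+1)$. This proves (a) for the groups. The listeners' output changes by $\pm\mu$ at time $0$ and after every word, which proves (a) for them.

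*Size of the signals.* We claim that, for $|w|\le\frac34$,

$$\sup_t|x^w(v)_t|\le(112f)^{\ell(v)}\qquad\text{for all }v\ne o.\tag{9}$$

Cut the time axis $\{0,1,\dots\}$ just before each round whose word has length at most $\ell$. Call the resulting intervals *$\ell$-epochs*. There is a single $0$-epoch. Define

$$\operatorname{var}_\ell G=\max_{\ell\text{-epochs }\mathcal E}\ \sum_{t\in\mathcal E}|G_{t+1}-G_t|,\qquad[G]_\ell=\max\{\sup|G|,\operatorname{var}_\ell G\}.$$

These quantities are finite for our signals, which are eventually constant. We show by induction that $[x^w(a_\ell)]_\ell\le(112f)^\ell$. The case $\ell=0$ is immediate.

For $\ell\ge1$, put

$$G=x^w(a_{\ell-1}),\qquad Z=\sum_j(-1)^jH_{\ell,j}G,\qquad X=\Gamma_wZ,$$

so that $x^w(a_\ell)=fX$. The groups $(\ell,1),\dots,(\ell,m)$ upload in successive passes, always in this order. Each pass lies within one $(\ell-1)$-epoch. At any time, the held samples of $G$ come from an initial segment of one pass and the complementary final segment of the preceding pass. The latter samples are zero if there is no preceding pass.

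Pairing consecutive terms bounds the alternating sum over either segment by $\operatorname{var}_{\ell-1}G+\sup|G|$. Hence $\sup|Z|\le4[G]_{\ell-1}$. An $\ell$-epoch contains at most one word of length $\ell$, so $\operatorname{var}_\ell Z\le2\sup|G|$. We conclude that $[Z]_\ell\le4[G]_{\ell-1}$.

Next, $\sup|X|\le4\sup|Z|$. Within an epoch, the first upload of agent $k$ changes $H_kX$ by at most $2\sup|X|$, and its later uploads change it by at most $\operatorname{var}_\ell X$ in total. The identity $X=Z+wHX$ thus gives

$$\operatorname{var}_\ell X\le\operatorname{var}_\ell Z+\tfrac34\big(2\sup|X|+\operatorname{var}_\ell X\big).$$

Therefore $[X]_\ell\le28[Z]_\ell\le112[G]_{\ell-1}$, which completes the induction. At each node $e(\ell,j,i)$, the supremum is at most $4f$ times that of the node it reads. This proves (9).

*Conditions (b) and (c).* By (9), condition (b) holds with $A=2\cdot112^L$. For (c), we split the nodes by level.

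- An agent has nonzero weights at no more than two nodes of level $1$. These contribute at most $2$ to the sum of squares.
- There are at most $2mL^2$ nodes at levels $2$ to $L$, each with $|g_k^w(v)_t|\le112^Lf$. They contribute at most $112^{2L}$.
- The output contributes at most $(A\mu)^2\le112^{2L}$.

Thus (c) holds with $W=2\cdot112^L$. Since $\mu^{-1}\le2(4mL)^L$ and $|V|\le2mL^2+1$, Lemma B.5 gives an instance with at most $(C_2mL)^{2L}$ states. □

It remains to choose the depths.

**Proof of Theorem 5.2.** Theorem 5.1 with $K=1$ gives

$$M(n,d)\le n+\min\{6n\sqrt d,\ 17n^{5/2}B\}.\tag{10}$$

*Part 1.* For fixed $n$ we have $B=\Theta((\log d)^n)$, so (10) is the required upper bound. For a small constant $\xi>0$ and large $d$, Lemma B.6 applies with $L=\lfloor\xi\log d\rfloor$. It gives $M(n,d)=\Omega((\log d)^n)$.

*Part 3.* The upper bound is again (10). Take $L=\lceil1/(2c)\rceil$ and $m=\lfloor d^{1/(2L)}/(C_2L)\rfloor$. Then $2mL\le d^c\le n$, so Lemma B.7 applies for large $d$. It gives the claim because $m^L=\Omega(\sqrt d)$.

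*The uniform statement.* We must show that $\log(M(n,d)/n)\sim\log B$ along every sequence with $d\to\infty$. By passing to subsequences, it suffices to treat four cases.

If $n$ is constant, part 1 applies. If $\Lambda$ is bounded, then $n\ge d^c$ eventually, for some $c>0$. Also $\log B=\Lambda\log(n+1)+O(1)=\log\sqrt d+O(1)$, so part 3 applies.

In the other two cases, both $n$ and $\Lambda$ tend to infinity. For each fixed integer $i$, eventually $B\ge n^i/i!$. Thus $\log n=o(\log B)$, and (10) gives the upper bound. For the lower bound, fix $\xi\in(0,1)$ and set $L=\lfloor(1-\xi)\Lambda\rfloor$. For every constant $C\ge1$,

$$(Cn)^L\le(\sqrt d)^{1-\xi+o(1)}.\tag{11}$$

Suppose that $n/\Lambda$ is bounded. By Lemma A.4,

$$N=\binom{n+L}n\le B\le e^{n+\Lambda}=d^{o(1)}.$$

Together with (11), this allows us to apply Lemma B.6. Concavity of the logarithm gives $\log N\ge(L/\Lambda)\log B$. Hence $\log(M(n,d)/n)\ge(1-\xi-o(1))\log B$.

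Suppose instead that $n/\Lambda\to\infty$. Lemma A.4 gives $\log B\sim\Lambda\log(n/\Lambda)$. By (11), Lemma B.7 applies with $m=\lfloor n/(2L)\rfloor$, and

$$\log(M(n,d)/n)\ge L\log\frac n{4L}-\log2\ge(1-\xi-o(1))\log B.$$

Letting $\xi\to0$ finishes both cases.

*Part 2.* Here $\Lambda\sim\log\sqrt d/(a\log\log d)$ and $n/\Lambda\to\infty$. Therefore

$$\log B\sim\Lambda\log(n/\Lambda)\sim(1-1/a)\log\sqrt d.$$

Since $n=d^{o(1)}$, the uniform statement gives the result. □
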